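# Causal Bandit without Observational Data: Minimax Regret of Backdoor Adjustment over Unknown Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Zhou showed that, in a linear Gaussian causal bandit with $K$ arms and an unknown graph, observational data can remove the factor $\sqrt K$ from the regret. We determine the minimax regret of this problem and find that the observational data are not needed. Suppose that $n_0$ observational samples are given, and that each of $T$ rounds supplies $n$ observational and $m$ experimental samples. If the identifiability gap is $\delta$ and at most $K_1\ge1$ arms lack a valid adjustment set, then for $T\ge(K/\delta)^4$ the minimax regret over well-conditioned models has exact order

$$K+\frac{K\log T}{m\delta}+\sqrt{\frac{K_1T}{m}}+T\sqrt{\frac{\log K}{n_0+(n+m)T}}.$$

For $K_1=0$ and $\delta\le1/K$, the same holds up to the first term. The case $n=n_0=0$ is included, because any three interventions stably determine the observational covariance, even under latent confounding. We also prove that algorithms which record only the reward in experiments lose a factor $K$ in experimental sample size, and that no polynomial-time algorithm attains the minimax regret in general unless NP = RP.

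## 1. Introduction

### 1.1. Multi-armed bandit

A bandit algorithm repeatedly plays one of $K$ arms and is judged by its regret against the best arm. With $T$ rounds and $m$ Gaussian rewards per round, the minimax regret has order $\sqrt{KT/m}$ for large $T$ [1, 9]. The factor $\sqrt K$ can be avoided only if some data are informative about many arms at once.

### 1.2. Causal bandit

In a causal bandit [8], the arms are interventions on a common system. Lattimore et al. [8] and Lu et al. [10] share data among arms when the law of the reward's parents under each arm is known. Javidian [7] shares parameters across interventions on a known graph.

For unknown graphs, de Kroon et al. [4] share data through separating sets, with a regret guarantee matching that of an unstructured algorithm. Yan and Tajer [16] treat linear models with soft interventions and no confounders, with bounds exponential in the depth of the graph. Without distributional assumptions, polynomial dependence on the number of arms is unavoidable [11, 13]. Feng et al. [5] use unknown edge directions to prove such a bound for pure exploration even when the observational law is known. Cheung and Lyu [3] give upper and lower bounds for unstructured bandits with biased offline rewards.

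The closest work is that of Zhao and Zhou [17]. Their BA-UCB algorithm selects an adjustment set for each arm by comparing observational regressions with experimental averages. For Gaussian directed acyclic graphs (DAGs) and $n\ge1$, the leading term in their Theorem 2 has order

$$T\sqrt{\frac{\log T}{n_0+nT+mT/K}}.\tag{1}$$

They pay a further $K\log T/(m\delta^2)$ to select the sets. With latent confounders, they pay $\sqrt{K_1T\log T/m}$ for the $K_1$ arms without a valid set. They prove no lower bounds.

### 1.3. Contributions of this work

In (1), an experimental sample counts for $1/K$ of an observational one. This seems natural, since an experiment concerns one arm and distorts the system in an unknown way. We show that it is the correct exchange rate for every algorithm that, like BA-UCB, uses only the rewards from experiments.

If the other variables are used too, the exchange rate is constant. We give an algorithm that replaces $m/K$ in (1) by $m$, and $\log T$ by $\log K$. It needs no observational data and allows arbitrary degrees, depth and patterns of confounding. We prove a lower bound matching each term of its regret. Like BA-UCB, it searches over subsets, and we show that superpolynomial computation is necessary unless NP = RP.

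Section 2 defines the problem and Section 3 gives the algorithm. Sections 4 and 5 state the statistical and computational results. Proofs are in the supplementary material.

## 2. Problem formulation

Let $p=K+1$ and $Y=X_p$. The observed variables satisfy

$$X=B^\top X+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega),\qquad\Omega\succ0,$$

where the support of $B$ is acyclic. Off-diagonal entries of $\Omega$ represent latent confounders. A *DAG model* has diagonal $\Omega$.

Write $A=(I-B)^{-\top}$, with columns $a_i$, and $\Sigma=A\Omega A^\top$. Conversely, any $\Sigma\succ0$, together with any $A$ that is unit triangular in some ordering, defines a model.

Arm $i\in[K]$ is $do(X_i=1)$. The level $-1$ reduces to this case by changing the sign of $X_i$. A sample from arm $i$ has the law of

$$X^{(i)}=X+a_i(1-X_i),\tag{2}$$

because this vector has $i$th coordinate $1$ and satisfies all the other structural equations. Its mean is $a_i$. With $\mu_i=(a_i)_p$, the reward has law

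$$\mathcal N\big(\mu_i,\ \Sigma_{pp}-2\mu_i\Sigma_{ip}+\mu_i^2\Sigma_{ii}\big).\tag{3}$$

The learner starts with $n_0\ge0$ observational samples. In round $t$ it chooses an arm $i_t$, and receives $m\ge1$ samples of $X^{(i_t)}$ and $n\ge0$ samples of $X$, all independent. Its regret is $\mathcal R_T=\sum_{t\le T}\mathbb E(\mu^*-\mu_{i_t})$, where $\mu^*=\max_i\mu_i$. An algorithm is *reward-only* if it uses only the coordinate $Y$ of experimental samples. It may use observational samples in full.

Define the regression neighborhood $M_i=\{j\in[K]\setminus\{i\}:(\Sigma^{-1})_{ij}\ne0\}$. For $S\subseteq[K]\setminus\{i\}$ and $F=S\cup\{i\}$, let

$$\mu_i(S;\Sigma)=e_i^\top(\Sigma_{FF})^{-1}\Sigma_{Fp}.$$

This is the coefficient of $X_i$ in the regression of $Y$ on $(X_i,X_S)$, and we abbreviate it to $\mu_i(S)$. As in [17], the set $S$ is *valid* for $i$ if $\mu_i(S)=\mu_i$.

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\|a_i\|\le\kappa$ for all $i\in[K]$.

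The second condition follows from the first when $\Omega\succeq I/\kappa$, since then $AA^\top\preceq\kappa\Sigma$. It is therefore automatic for DAG models, whose error variances are conditional variances of $X$.

**Assumption 2.** For every arm $i$ and every $S\subseteq M_i$, either $S$ is valid or $|\mu_i(S)-\mu_i|\ge2\delta$. Moreover, $|(\Sigma^{-1})_{ij}|\ge\delta$ for $j\in M_i$.

The first part is the identifiability assumption of [17]. The second corresponds to the smallest neighborhood coefficient, which enters their threshold and constants. We use one symbol for both margins. As in [17], faithfulness is not assumed.

Let $\mathcal M(K_1)$ be the class of models satisfying both assumptions in which at most $K_1$ arms $i$ have no valid subset of $M_i$. Write

$$\mathcal R_T^*(K_1)=\inf_{\text{algorithms}}\ \sup_{\mathcal M(K_1)}\mathcal R_T,\qquad N_{\rm tot}=n_0+(n+m)T.$$

Throughout, $T>K\ge4$, $0\le K_1\le K$, $\kappa\ge8$ and $0<\delta\le1/16$. Algorithms may know $T$, $\kappa$ and $\delta$. The positive constants $c,C$ depend only on $\kappa$ and may change between lines. Unmarked matrix norms are operator norms.

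## 3. The three-arm adjustment algorithm

### 3.1. The main idea

By (2), intervention $k$ changes $X$ only along $a_k$, and the mean of the experiment reveals this direction. Given three experiments, we split $X$ into four components so that each experiment disturbs only one. Every pair of components is then undisturbed in some experiment.

Let $H$ be a set of three arms. The matrix $A_{HH}$ is unit triangular in some ordering, so it has determinant $1$. Hence there are unique vectors $f_k$, supported on $H$, with $f_k^\top a_j=1\{j=k\}$ for $j,k\in H$. Put

$$P_k=a_kf_k^\top,\qquad P_0=I-\sum_{k\in H}P_k,\qquad G_k=\mathbb E\big[X^{(k)}X^{(k)\top}\big].$$

For $j,l\in H\cup\{0\}$, let $k(j,l)$ be the smallest element of $H\setminus\{j,l\}$.

**Lemma 1.** *In every model, and for every set $H$ of three arms,*

$$\Sigma=\sum_{j,l\in H\cup\{0\}}P_j\,G_{k(j,l)}\,P_l^\top.\tag{4}$$

*The laws of two arms do not determine $\Sigma$.*

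Hyttinen et al. [6] use a related covering condition to recover the error covariance once $B$ has been identified. Formula (4) does not require $B$, which three experiments generally cannot identify.

The freedom to use *any* three arms is what matters for regret. While three arms remain plausible, we play them and use (4) to evaluate all the others. Once fewer remain, direct comparison is cheap.

### 3.2. Estimation of adjusted effects

The *three-arm estimate* $\widehat\Sigma$ is (4) with $a_k$ and $G_k$ replaced by empirical moments. Any estimate involving a singular inverse is set to zero. Up to constants, $\widehat\Sigma$ obeys the same error bounds as an observational sample of equal size.

**Lemma 2.** *Suppose Assumption 1 holds, $L\ge1$ and $N\ge C(K+L)$. Let $\widehat\Sigma$ be either the second-moment matrix of $N$ observational samples, or the three-arm estimate from $N$ samples of each of three fixed arms.*

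*(a) With probability at least $1-e^{-L}$,*

$$\|\widehat\Sigma^{-1}-\Sigma^{-1}\|+\max_{i,S}|\mu_i(S;\widehat\Sigma)-\mu_i(S)|\le C\sqrt{(K+L)/N}.$$

*(b) For each fixed $i$ and $S$, with probability at least $1-e^{-L}$,*

$$|\mu_i(S;\widehat\Sigma)-\mu_i(S)|\le C\big(\sqrt{L/N}+K/N\big).$$

### 3.3. Algorithm description

Split the prior sample into two halves of size $\lfloor n_0/2\rfloor$. A *block of length $\tau$* on a nonempty set of arms plays its first three arms, or all of them if there are fewer, for $\tau$ rounds each. There are three cases.

1. If $\lfloor n_0/2\rfloor+n\tau\ge m\tau$, the block returns the second-moment matrix of a designated prior half together with $n\tau$ observational samples from its own rounds.
2. Otherwise, if the set has at least three arms, the block returns the three-arm estimate from its own experiments.
3. Otherwise, it returns no covariance estimate.

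Write $N(\tau)=\max\{m\tau,\lfloor n_0/2\rfloor+n\tau\}$, and let $C_1=C_1(\kappa)$ be sufficiently large. Apart from the blocks, the ingredients below are known: phased elimination [2], the matching test of [17], and the MOSS index [1].

**Algorithm 1 (three-arm adjustment).** Run the following stages, stopping after $T$ rounds in total.

*Stage 1: screening.* For $r=1,\dots,\lceil\log_2(4/\delta)\rceil$, play each surviving arm for $\lceil C_14^r\log T/m\rceil$ rounds. Let $\bar y_i$ be its average reward in this step. Discard the arms with $\bar y_i<\max_j\bar y_j-2^{1-r}$.

*Stage 2: selection.* Run a block of length

$$\tau_0=\lceil C_1(K+\log T)/(m\delta^2)\rceil$$

on the survivors, using the first prior half.

- If the block returns $\widehat\Sigma$, let $\widehat M_i=\{j\in[K]\setminus\{i\}:|(\widehat\Sigma^{-1})_{ij}|>\delta/2\}$. For each survivor $i$, search for $S_i\subseteq\widehat M_i$ with $|\mu_i(S_i;\widehat\Sigma)-\bar y_i|\le\delta$. Put $i$ in $\mathcal I$ if such a set exists, and in $\mathcal D$ otherwise.
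- If it returns no estimate, put all survivors in $\mathcal I$ and let $\mathcal D=\emptyset$. No later block will return an estimate either.

*Stage 3: comparison.* Let $d=|\mathcal D|$. An arm $i\in\mathcal D$ that has been played $s$ times in this stage, with average reward $\bar y_{i,s}$, has index

$$U_i(s)=\bar y_{i,s}+\sqrt{\frac{4\kappa^3\log_+(T/(ds))}{ms}},\qquad U_i(0)=\infty.$$

The set $\mathcal I$ has a single index $V$, the right endpoint of an interval $J$. Initially, $J$ has center $\max_{i\in\mathcal I}\bar y_i$ and radius $w_0=\delta$. If $\mathcal I$ is empty, $V=-\infty$. In each round choose the largest index. If it belongs to an arm of $\mathcal D$, play that arm. If it is $V$, advance the following subroutine by one round.

*Subroutine.* For $\ell=1,2,\dots$, set

$$\tau_\ell=2^\ell\tau_0,\qquad w_\ell=C_1\left(\sqrt{\frac{\log(KT/\tau_\ell)}{N(\tau_\ell)}}+\frac K{N(\tau_\ell)}\right).$$

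Run a block of length $\tau_\ell$ on the remaining arms of $\mathcal I$, using the second prior half. When it is complete, do the following.

- Let $\hat\mu_i=\mu_i(S_i;\widehat\Sigma)$. If there is no covariance estimate, let $\hat\mu_i$ be the arm's average reward in the block.
- Let $v=\max_i\hat\mu_i$, and discard the arms with $\hat\mu_i<v-2w_\ell$.
- Replace $J$ by $J\cap[v-w_\ell,v+w_\ell]$, unless this intersection is empty.

## 4. Regret analysis

### 4.1. Main results

**Theorem 3.** *On every model in $\mathcal M(K_1)$, Algorithm 1 satisfies*

$$\mathcal R_T\le C\left(K+\frac{K\log T}{m\delta}+\sqrt{\frac{K_1T}m}+T\sqrt{\frac{\log K}{N_{\rm tot}}}\right).\tag{5}$$

*If $K_1=0$, the last term can be replaced by $\log T/((n+m)\Delta_{\min})$, where $\Delta_{\min}$ is the smallest positive reward gap.*

The next theorem shows that each term is needed.

**Theorem 4.** *There is an absolute constant $c>0$ with the following properties.*

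*(a) For all $K_1$,*
$$\mathcal R_T^*(K_1)\ge c\left(\sqrt{K_1T/m}+T\sqrt{\log K/N_{\rm tot}}\right).$$

*(b) If $T\ge(K/\delta)^4$, and either $K_1\ge1$ or $\delta\le1/K$, then*
$$\mathcal R_T^*(K_1)\ge cK\log T/(m\delta).$$
*This remains true when the learner is given $\Sigma$.*

*(c) If $K_1\ge1$, then $\mathcal R_T^*(K_1)\ge cK$.*

*For $K_1=0$, the bounds in (a) and (b) already hold over DAG models.*

**Theorem 5.** *For every reward-only algorithm, there is a DAG model in $\mathcal M(0)$ on which*

$$\mathcal R_T\ge\frac{cT}{\sqrt{n_0+nT+mT/K}},$$

*where $c>0$ is absolute.*

### 4.2. Implications

Theorem 5 shows that the leading term (1) of BA-UCB is optimal, up to $\sqrt{\log T}$, among algorithms that use the same data. Theorem 3 shows that it is far from optimal among all algorithms. When $K_1=0$ and there are no observational data, the two leading terms are

$$\sqrt{KT/m}\quad\text{(reward-only)},\qquad\sqrt{T\log K/m}\quad\text{(all variables)}.$$

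The rate $\sqrt{T\log T/(n+m)}$ is obtained in [17] from $n_0\ge(n+m)T$ prior samples. Algorithm 1 improves this rate with $n_0=0$. It also replaces the sum of inverse reward gaps in their Theorem 1 by a single inverse gap.

Where the bounds match, they say exactly when observational data help. If $n_0+nT=O(mT)$, discarding these data changes the minimax regret by at most a constant factor. If $K_1\ge\log K$, the same is true for any amount of observational data. No amount removes the selection cost $K\log T/(m\delta)$.

### 4.3. Proof outline

Screening leaves only arms within $\delta$ of the optimum. The roughly $K/\delta^2$ samples needed to test all adjustment sets therefore cost only about $K/(m\delta)$. Once the sets are fixed, Lemma 2(b) evaluates every arm of $\mathcal I$ with a leading error that depends on $K$ only logarithmically. The three arms being played have survived elimination, so their regret is of the order of the previous block's error.

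The lower bounds use standard testing inequalities. For Theorem 4(b) without confounders, we reverse one weak edge of a star. Only two arms reveal the reversal: an unknown leaf, and a center that is expensive to play.

## 5. Computational limits

Stage 2, like BA-UCB, may examine exponentially many sets. Take $m=1$, $n=0$ and $n_0=T^2$. Then Theorem 3 gives regret $O(K\log T/\delta)$ on $\mathcal M(0)$. Efficient algorithms cannot approach this. Below, samples are supplied to polynomially many bits.

**Theorem 6.** *Fix $b,\gamma>0$ and these sample sizes. Unless NP = RP, no randomized algorithm running in time polynomial in $K,T,1/\delta$ satisfies*

$$\mathcal R_T\le(K/\delta)^b\,T^{1/2-\gamma}$$

*on all of $\mathcal M(0)$, for all $K,T,\delta$. For reward-only algorithms, this remains true over the DAG models in $\mathcal M(0)$.*

The reduction is in the spirit of hardness results for subset selection [12]. Its models are unfaithful. The first assertion uses validity in the numerical sense of [17], whereas in the second the hidden set consists of actual parents.

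## 6. Discussion

In linear Gaussian causal bandits, the benefit of backdoor adjustment comes from a covariance matrix shared by all arms. Three near-optimal experiments estimate that matrix as well as passive observation does, up to a factor depending on the conditioning.

We have not optimized the dependence on $\kappa$ or separated the two margins in Assumption 2. The exact selection cost remains open for $T<(K/\delta)^4$, and for $K_1=0$ with $\delta>1/K$. Theorem 6 leaves room for efficient algorithms that use all variables on DAG models.

## References

1. Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
2. Auer, P. and Ortner, R. (2010). UCB revisited. *Period. Math. Hungar.* 61.
3. Cheung, W. C. and Lyu, L. (2024). Online bandits with (biased) offline data. arXiv:2405.02594.
4. de Kroon, A., Belgrave, D. and Mooij, J. (2020). Causal discovery for causal bandits utilizing separating sets. arXiv:2009.07916.
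5. Feng, S., Xiong, N. and Chen, W. (2023). Combinatorial causal bandits without graph skeleton. arXiv:2301.13392.
6. Hyttinen, A., Eberhardt, F. and Hoyer, P. (2012). Learning linear cyclic causal models with latent variables. *JMLR* 13.
7. Javidian, M. A. (2026). Transferring information across interventions in causal Bayesian optimization. arXiv:2606.01457.
8. Lattimore, F., Lattimore, T. and Reid, M. (2016). Causal bandits: Learning good interventions via causal inference. *NeurIPS*.
9. Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
10. Lu, Y., Meisami, A., Tewari, A. and Yan, Z. (2020). Regret analysis of bandit problems with causal background knowledge. *UAI*.
11. Lu, Y., Meisami, A. and Tewari, A. (2021). Causal bandits with unknown graph structure. *NeurIPS*.
12. Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24.
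13. Shahverdikondori, M., Etesami, J. and Kiyavash, N. (2026). Graph learning is suboptimal in causal bandits. *AISTATS*.
14. Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.
15. Wainwright, M. (2019). *High-Dimensional Statistics*. Cambridge University Press.
16. Yan, Z. and Tajer, A. (2024). Linear causal bandits: Unknown graph and soft interventions. arXiv:2411.02383.
17. Zhao, Y. and Zhou, Q. (2025). Causal bandit over unknown graphs: Upper confidence bounds with backdoor adjustment. arXiv:2502.02020.

# Supplementary Material: Proofs

## S1. Some general bounds

**Experimental laws.** Delete the constant coordinate $i$ from $X^{(i)}$. By (2), the remaining covariance is $D_i\Sigma D_i^\top$, where $D_i$ is $I-a_ie_i^\top$ with row $i$ deleted. We have $D_iD_i^\top=I+a_{i,-i}a_{i,-i}^\top$, whose eigenvalues lie in $[1,\|a_i\|^2]$. Under Assumption 1, this covariance therefore has eigenvalues in $[1/\kappa,\kappa^3]$. In particular, rewards have variance at most $\kappa^3$.

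**Concentration.** We use two standard results.

(F1) Take $N\ge q+L$ independent copies of a Gaussian vector in $\mathbb R^q$, where $L\ge1$, the mean has norm at most $C$, and the covariance has norm at most $C$. With probability at least $1-e^{-L}$, the empirical mean and second-moment matrix have errors of norm at most $C'\sqrt{(q+L)/N}$ [15, Chapters 2 and 6].

(F2) Let $\bar Z_s$ be the running means of independent centered 1-sub-Gaussian variables. For $\alpha\in(0,1)$ and $y>0$, Lemma 9.3 of [9] gives

$$\mathbb P\Big(\exists s\ge1:\ \bar Z_s+\sqrt{(4/s)\log_+(1/(s\alpha))}+y\le0\Big)\le15\alpha/y^2.$$

**Divergences.** For Gaussian laws,

$$\mathrm{KL}\big(\mathcal N(a,\Gamma)\,\|\,\mathcal N(a',\Gamma')\big)=\tfrac12\|\Gamma'^{-1/2}(a-a')\|^2+\tfrac12\sum_r(\lambda_r-1-\log\lambda_r),$$

where the $\lambda_r$ are the eigenvalues of $\Gamma'^{-1/2}\Gamma\Gamma'^{-1/2}$. If both covariances have spectrum in $[1/\kappa,\kappa^3]$, this is at most $C(\|a-a'\|^2+\|\Gamma-\Gamma'\|_F^2)$. Also $\|D_i-D_i'\|_F=\|a_i-a_i'\|$.

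Consider two models satisfying Assumption 1. The chain rule bounds the divergence between the laws of the whole interaction by

$$\mathrm{KL}\le CN_{\rm tot}\|\Sigma-\Sigma'\|_F^2+Cm\sum_jt_j\|a_j-a_j'\|^2,\tag{S1}$$

where $t_j$ is the expected number of plays of arm $j$ in the first model.

**Two-point bound.** Suppose some arm beats every other arm by at least $\theta$ in the first model, and is suboptimal by at least $\theta$ in the second. Let $E$ be the event that it is played at most $T/2$ times. The Bretagnolle–Huber inequality $\mathbb P(E)+\mathbb P'(E^c)\ge e^{-\mathrm{KL}}/2$ gives

$$\mathcal R_T+\mathcal R_T'\ge(\theta T/4)\,e^{-\mathrm{KL}}.\tag{S2}$$

## S2. Proofs of results in Section 3

### S2.1. Proof of Lemma 1

For $k\in H$ and $j\in(H\cup\{0\})\setminus\{k\}$, we have $P_ja_k=0$. By (2), $P_jX^{(k)}=P_jX$. Hence

$$P_jG_{k(j,l)}P_l^\top=P_j\Sigma P_l^\top.$$

Summing over $j,l$ and using $\sum_jP_j=I$ proves (4).

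For two arms $j,l$, keep $A$ fixed and replace $\Sigma$ by $\Sigma+t(a_ja_l^\top+a_la_j^\top)$, which is positive definite for small $t$. Since $D_ja_j=D_la_l=0$, neither experimental law changes. ∎

### S2.2. Proof of Lemma 2

Consider the three-arm estimate. Let $W$ be the $p\times3$ matrix with columns $a_k$, $k\in H$. Let $R$ be the $3\times p$ matrix that restricts a vector to $H$. Then

$$P_k=We_ke_k^\top(RW)^{-1}R.$$

The matrix $RW$ has determinant $1$ and entries bounded by $\kappa$, so $\|(RW)^{-1}\|\le C$. The norms of $W$, $G_k$ and $P_j$ are also at most $C$.

Write $\dot W=\widehat W-W$, $\dot G_k=\widehat G_k-G_k$, and $r=\max\{\|\dot W\|,\max_k\|\dot G_k\|\}$. By (F1),

$$r\le C\sqrt{(K+L)/N}$$

with probability at least $1-e^{-L}/2$. The condition on $N$ makes this bound smaller than any required constant.

Apply the expansion $(Z+E)^{-1}=Z^{-1}-Z^{-1}EZ^{-1}+O(\|E\|^2)$, valid when $Z^{-1}$ is bounded and $E$ is small. It gives $\widehat P_j=P_j+\dot P_j+O(r^2)$, where

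$$\dot P_k=\dot We_ke_k^\top(RW)^{-1}R-P_k\dot W(RW)^{-1}R,\qquad\dot P_0=-\sum_{k\in H}\dot P_k.$$

All remainders are in operator norm, with constants depending only on $\kappa$. Therefore, with $k=k(j,l)$,

$$\widehat\Sigma-\Sigma=\sum_{j,l}\big(\dot P_jG_kP_l^\top+P_j\dot G_kP_l^\top+P_jG_k\dot P_l^\top\big)+O(r^2).\tag{S3}$$

In particular, $\|\widehat\Sigma-\Sigma\|\le Cr$.

Every principal submatrix of $\Sigma$ has an inverse of norm at most $\kappa$. The same expansion thus gives $\|\widehat\Sigma^{-1}-\Sigma^{-1}\|\le Cr$ and, uniformly in $i$ and $S$,

$$\mu_i(S;\widehat\Sigma)-\mu_i(S)=u^\top(\widehat\Sigma-\Sigma)v+O(r^2).\tag{S4}$$

Here $u=(\Sigma_{FF})^{-1}e_i$ and $v=e_p-(\Sigma_{FF})^{-1}\Sigma_{Fp}$, with vectors on $F$ extended by zeros. Both have norm at most $C$. This proves (a).

For (b), substitute (S3) into (S4). The linear part is a sum of a bounded number of terms $x^\top\dot Wy$ and $x^\top\dot G_ky$, where $x,y$ are deterministic vectors of norm at most $C$. Each term involves only the empirical moments of fixed projections of dimension at most two. By (F1) with $q\le2$, their sum has magnitude at most $C\sqrt{L/N}$ with probability at least $1-e^{-L}/2$. Finally, $r^2\le C(K/N+\sqrt{L/N})$.

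For observational samples, take $r=\|\widehat\Sigma-\Sigma\|$ and apply (F1) and (S4) directly. ∎

## S3. Proofs of main results in Section 4

### S3.1. Proof of Theorem 3

Generate in advance independent tables of samples for each screening step, each block, and the Stage 3 plays of each arm. The algorithm reads these tables as needed. Given Stages 1 and 2, the course of the subroutine then depends only on its own tables and the second prior half, and not on when it is called.

**Stages 1 and 2.** At most $T$ screening steps can begin. By Gaussian tails and a union bound, with probability at least $1-1/T$ every estimate in every step $r$ has error at most $2^{-r}$. On this event all optimal arms survive, and the survivors of step $r$ have gaps at most $4\cdot2^{-r}$. Initial gaps are at most $2\kappa$. Screening therefore costs at most

$$CK\sum_r2^{-r}\Big(1+\frac{4^r\log T}m\Big)\le C\Big(K+\frac{K\log T}{m\delta}\Big).\tag{S5}$$

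Afterwards, every survivor has gap at most $\delta$ and $|\bar y_i-\mu_i|\le\delta/4$. Stage 2 costs at most $3\delta\tau_0$, which is also bounded by the right side of (S5).

If Stage 2 returns $\widehat\Sigma$, Lemma 2(a) with $L=\log T$ bounds all its errors by $\delta/4$, except with probability $1/T$. Then $\widehat M_i=M_i$, and every valid subset passes the test. A subset that passes satisfies $|\mu_i(S)-\mu_i|\le3\delta/2$, so it is valid by Assumption 2. Hence all selected sets are valid and $d\le K_1$.

The two failure events contribute at most $4\kappa$ to the regret. We now condition on an outcome of Stages 1 and 2 in which neither occurs.

**The subroutine.** Suppose $\mathcal I\ne\emptyset$, and let $\nu=\max_{i\in\mathcal I}\mu_i$. Only blocks with $\tau_\ell\le T$ can be completed. Call such a block *bad* if one of its estimates has error greater than $w_\ell$. Lemma 2(b) with $L=\log(KT/\tau_\ell)$, or a Gaussian tail bound in case 3, gives

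$$\mathbb P(\text{block }\ell\text{ is bad})\le Ke^{-L}=\tau_\ell/T.$$

The sample size condition holds because $N(\tau_\ell)\ge m\tau_0$ and $1\le L\le2\log T$. In case 1 we take the union over the initial set $\mathcal I$, so reusing the second prior half is harmless. In cases 2 and 3 the remaining arms are independent of the block's table.

Let $\zeta=w_{\ell-1}$ if $\ell$ is the first bad block, and let $\zeta=0$ if there is none. Then

$$T\,\mathbb E\zeta\le2Q,\qquad\text{where }Q=\sum_{\ell\ge0:\,\tau_\ell\le T}\tau_\ell w_\ell.$$

Suppose blocks $1,\dots,g$ are not bad, where $g\ge0$. By induction, a best arm of $\mathcal I$ survives them, every survivor has mean at least $\nu-4w_g$, and $J$ contains $\nu$ and has length at most $2w_g$. Both $J$ and the set of survivors can only shrink afterwards. Consequently, while the subroutine is in block $\ell$,

$$V\ge\nu-2\zeta,\qquad V-\mu_i\le6(w_{\ell-1}+\zeta)\quad\text{for every remaining arm }i.\tag{S6}$$

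Block $\ell$ takes at most $6\tau_{\ell-1}$ rounds and can begin only if $\tau_{\ell-1}\le T$. Thus the expected sum of $V-\mu_{i_t}$ over the subroutine's rounds is at most $CQ$. If $\mathcal I=\emptyset$, set $\zeta=0$.

**The arms in $\mathcal D$.** Let $\eta=\sqrt{d/(mT)}$ and fix an optimal arm $i^*$. If $i^*\in\mathcal D$, put $\xi=\sup_{s\ge1}(\mu^*-U_{i^*}(s))_+$. Otherwise put $\xi=0$. By (F2), $\mathbb P(\xi>y)\le C\eta^2/y^2$, so $\mathbb E\xi\le C\eta$.

For $Z\sim\mathcal N(0,\sigma^2)$ we have $\mathbb E(Z-\eta)_+\le\sigma e^{-\eta^2/(2\sigma^2)}$. Hence, for $i\in\mathcal D$,

$$\sum_{s\ge1}\mathbb E(U_i(s)-\mu_i-\eta)_+\le C\sum_{s\ge1}\frac{\sqrt{\log_+(T/(ds))}+e^{-cds/T}}{\sqrt{ms}}\le C\sqrt{\frac T{dm}},$$

by comparison with an integral. First plays cost at most $d\delta$ in total. Over all other plays of arms in $\mathcal D$, the expected sum of the index minus the mean is at most $T\eta+C\sqrt{dT/m}\le CT\eta$.

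**Combining the bounds.** By (S6) and the definition of $\xi$, the largest index is always at least $\mu^*-\xi-2\zeta$. The regret of Stage 3 is therefore at most

$$d\delta+C\sqrt{dT/m}+CQ.$$

It remains to bound $Q$. For $1\le\tau\le T$,

$$4N(\tau)\ge n_0+(n+m)\tau\ge N_{\rm tot}\,\tau/T.$$

There are at most $\log_2T$ terms with $\ell\ge1$, and each has $\tau_\ell K/N(\tau_\ell)\le K/m$. Thus

$$Q\le\delta\tau_0+\frac{CK\log T}m+\frac{CT}{\sqrt{N_{\rm tot}}}\sum_{\ell\ge1:\,\tau_\ell\le T}\sqrt{\frac{\tau_\ell}T\log\frac{KT}{\tau_\ell}}.$$

Since the $\tau_\ell$ double, the last sum is at most $C\sqrt{\log K}$. This proves (5).

**The case-dependent bound.** If $K_1=0$, then $\mathcal D=\emptyset$ and $\nu=\mu^*$. A gap bounded by $4w_g<\Delta_{\min}$ is zero. So the regret of Stage 3 is at most $CQ'$, where $Q'$ retains only the terms of $Q$ with $4w_\ell\ge\Delta_{\min}$.

The term $\ell=0$, and the terms in which $K/N(\tau_\ell)$ is the larger part of $w_\ell$, are bounded as before. The others satisfy

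$$\Delta_{\min}/4\le w_\ell\le C\sqrt{\log T/((n+m)\tau_\ell)}.$$

Their contribution is a geometric sum over $\tau_\ell\le C\log T/((n+m)\Delta_{\min}^2)$, and is at most $C\log T/((n+m)\Delta_{\min})$. ∎

### S3.2. Proof of Theorem 4

All models below satisfy Assumption 1 with $\kappa=8$, so the constants are absolute. Fix an algorithm, and let $\mathcal R$ be its worst-case regret over the models being considered.

For $\|\beta\|\le1$ and $\mu\in[-1,1]^K$, define the model $\mathsf M(\beta,\mu)$ by

$$\Sigma=\begin{pmatrix}I_K&\beta\\\beta^\top&2\end{pmatrix},\qquad a_j=e_j+\mu_je_p\quad(j\le K),\qquad a_p=e_p.$$

The eigenvalues of $\Sigma$ lie in $[1/3,3]$, and $\mu_j(S)=\beta_j$ for every $S$. The upper block of $\Sigma^{-1}$ is $I+\beta\beta^\top/(2-\|\beta\|^2)$.

If $\beta$ has at most one nonzero entry, every $M_j$ is empty. The model then belongs to $\mathcal M(K_1)$ provided that $\mu$ and $\beta$ differ in at most $K_1$ coordinates, and by at least $2\delta$ in each of these. If $\mu=\beta$, it is a DAG model.

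**Part (a).** Let $\mathsf M_0=\mathsf M(0,0)$ and $\mathsf M_i=\mathsf M(\theta e_i,\theta e_i)$. By (S1), the divergence from $\mathsf M_i$ to $\mathsf M_0$ is at most $C\theta^2N_{\rm tot}$. Take $\theta=c\sqrt{\log K/N_{\rm tot}}\le1/4$, with $c$ small enough that this divergence is at most $(\log K)/4$.

Draw $i$ uniformly from $[K]$. By Fano's inequality, the most played arm differs from $i$ with probability at least

$$1-\frac{(\log K)/4+\log2}{\log K}\ge\frac14.$$

On this event arm $i$ is played at most $T/2$ times. Hence $\mathcal R\ge\theta T/8$.

For the other term, suppose $K_1\ge1$. Put $k=\min\{K_1,K-1\}$, $\theta=\frac14\sqrt{k/(mT)}$ and $\beta=e_K/2$. In the first model, let $\mu_K=1/2$, let $\mu_j=1/2-\theta$ for $j\le k$, and let the other means be zero. Some $i\le k$ has $t_i\le T/k$. In the second model, raise $\mu_i$ to $1/2+\theta$.

Both models belong to $\mathcal M(K_1)$ and have the same $\Sigma$. By (S1), $\mathrm{KL}\le Cm\theta^2T/k\le C$. Now (S2) gives $\mathcal R\ge c\sqrt{K_1T/m}$. Averaging the two lower bounds proves (a).

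**Part (b).** We construct a null model in which one arm has mean $2\delta$, at least $K/2$ arms called *leaves* have mean zero, and any other arm has negative mean. For each leaf $i$ there will be an alternative with the same $\Sigma$, in which $\mu_i=4\delta$ and all other means are unchanged. In the null model, $\mathcal R\ge2\delta\sum_{\text{leaves }j}t_j$. We can therefore fix a leaf with

$$t_i\le\mathcal R/(\delta K).\tag{S7}$$

*Suppose $K_1\ge1$.* Use the null model $\mathsf M(2\delta e_K,2\delta e_K)$ and the alternative $\mathsf M(2\delta e_K,2\delta e_K+4\delta e_i)$. By (S1) and (S7),

$$\mathrm{KL}\le Cm\delta\mathcal R/K.\tag{S8}$$

*Suppose $\delta\le1/K$.* Put $b=4\delta$, and use the DAG model

$$X_K=\varepsilon_K,\qquad X_{K-1}=\varepsilon_{K-1},\qquad X_j=-bX_K+\varepsilon_j\quad(j\le K-2),$$
$$Y=-X_K+2\delta X_{K-1}+\varepsilon_p.$$

The errors of the leaves $j\le K-2$ have variance $1-b^2$, and the others have variance $1$. In alternative $i$, let $X_i$ be a standard normal root and let $X_K=-bX_i+\varepsilon_K$, now with error variance $1-b^2$. This reversal preserves $\Sigma$ and gives $\mu_i=4\delta$.

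We check that these models belong to $\mathcal M(0)$.

- In the null model, $B^2=0$ and $\|B\|_F^2\le Kb^2+1+4\delta^2<9/4$. Thus $\|A\|,\|A^{-1}\|\le5/2$, and the spectrum of $\Sigma$ lies in $[1/8,8]$. For DAG models this implies Assumption 1.
- Among the arms, the only nonzero off-diagonal precision entries are $b/(1-b^2)$ between $K$ and a leaf, and $-2\delta$ between $K$ and $K-1$.
- A leaf $j$ has $\mu_j(\emptyset)=4\delta$ and $\mu_j(\{K\})=0$. Every set is valid for arms $K-1$ and $K$.

Only two columns of $A$ change, namely $a_K'=a_K+be_i$ and $a_i'=a_i-ba_K'$. Arm $K$ has mean $-1$, so $t_K\le\mathcal R\le\mathcal R/(\delta K)$. Therefore (S1) and (S7) again give (S8).

In both cases, (S2) yields $2\mathcal R\ge(\delta T/2)e^{-Cm\delta\mathcal R/K}$. With $z=m\delta\mathcal R/K$, this implies

$$e^{(C+1)z}\ge ze^{Cz}\ge\frac{m\delta^2T}{4K}\ge\frac{\delta^2T}{K^2}\ge\sqrt T.$$

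Hence $z\ge c\log T$. Each family has a single covariance matrix, so revealing $\Sigma$ does not affect the argument.

**Part (c).** Under $\mathsf M(0,0)$, some arm $i$ is unplayed in the first $\lfloor K/2\rfloor$ rounds with probability at least $1/2$. This event has the same probability under $\mathsf M(0,e_i)$, because only the law of arm $i$ differs. In that model the regret is at least $\lfloor K/2\rfloor/2$. ∎

### S3.3. Proof of Theorem 5

Use the models $\mathsf M_0$ and $\mathsf M_i$ from part (a), choosing $i$ with $t_i\le T/K$ under $\mathsf M_0$. By (3), the reward law of every arm $j\ne i$ is the same in the two models. For a reward-only algorithm, the chain rule and the one-sample bounds of Section S1 therefore give

$$\mathrm{KL}\le C\theta^2(n_0+nT+mT/K).$$

Take $\theta=c(n_0+nT+mT/K)^{-1/2}\le1/4$, with $c$ small enough that Pinsker's inequality bounds the total variation distance by $1/4$.

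Under $\mathsf M_0$, arm $i$ is played at least $T/2$ times with probability at most $2/K\le1/2$. Under $\mathsf M_i$, this probability is at most $3/4$. The regret under $\mathsf M_i$ is thus at least $\theta T/8$. ∎

**Remark.** Vanishing edge weights are not essential here or in the Fano argument. If $\delta\le1/(8K)$, add $1/(2\sqrt K)$ to every coordinate of $\beta$ and $\mu$. The off-diagonal precision entries among the arms are then at least $1/(8K)$, and both proofs are unchanged.

## S4. Proof of Theorem 6

By [14], NP = RP if a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula. Given such a formula, create a vertex for each clause and each satisfying assignment of its variables, and join inconsistent vertices. The independent sets with one vertex per clause correspond to the solutions.

It therefore suffices to solve the following problem. We are given an integer $k$ and a graph on $q\ge100$ vertices with exactly one independent set $S^*$ of size $k$. We must decide, with probability at least $4/5$, whether a given vertex $z$ lies in $S^*$. Repetition over all $z$ then recovers $S^*$.

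**Construction.** Put

$$\eta=\frac1{100q^3},\qquad u=\frac1{2q},\qquad\delta=\frac{u^2\eta}2,\qquad0<\theta\le\eta^2.$$

Let $\Gamma$ be the identity plus $\eta$ times the adjacency matrix, with its $(z,z)$ entry changed to $1/(1+\theta)$. Then $\|\Gamma-I\|\le2\eta q$.

Define $h(S)=\mathbf1^\top(\Gamma_{SS})^{-1}\mathbf1$, and let $e(S)$ count the edges inside $S$. Expanding the inverse gives

$$\big|h(S)-|S|+2\eta e(S)\big|\le\theta+8\eta^2q^3\le\eta/10.$$

Since $\Gamma_{S^*S^*}$ is diagonal, $h(S^*)=k+\theta1\{z\in S^*\}$. Every other set has $|S|\ne k$ or $e(S)\ge1$. Hence

$$|h(S)-h(S^*)|\ge\eta\qquad(S\ne S^*).\tag{S9}$$

Let $f(y)=(1-u^2y)^{-1}$ and $\rho=f(k+\theta/2)$. On $[0,q+1]$ we have $u^2\le f'\le2u^2$.

There are $K=q+2$ arms, on variables $X_1,X_2,Z_1,\dots,Z_q$. Define $\Sigma$ by

$$\operatorname{Cov}(Z)=\Gamma,\qquad\operatorname{Var}X_1=\operatorname{Var}X_2=1,\qquad\operatorname{Var}Y=4,$$
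$$\operatorname{Cov}(X_1,Z_j)=u,\qquad\operatorname{Cov}(Y,X_1)=1,\qquad\operatorname{Cov}(Y,X_2)=\rho,$$

with all other covariances zero. Take $a_i=e_i+\mu_ie_p$ and $a_p=e_p$, where $\mu_1=f(h(S^*))$, $\mu_2=\rho$, and the arms $Z_j$ have mean zero.

**Membership in $\mathcal M(0)$.** The matrix obtained by setting $\Gamma=I$, $u=0$ and $\rho=1$ has spectrum in $[0.4,4.6]$, and $\Sigma$ is within $0.1$ of it. So Assumption 1 holds.

For $F\subseteq[q]$, put $g_F=u(\Gamma_{FF})^{-1}\mathbf1$. All its entries are at least $u/2$. The regression of $Y$ on $(X_1,Z_F)$ is

$$f(h(F))\,(X_1-g_F^\top Z_F).$$

Including $X_2$ only adds $\rho X_2$. The adjustment sets therefore behave as follows.

- For $X_1$, a set is valid exactly when its $Z$-part is $S^*$. By (S9), every other set has error at least $u^2\eta=2\delta$.
- For $X_2$, every set is valid.
- For $Z_j$, a set without $X_1$ is valid, and a set containing $X_1$ has error at least $u/2\ge2\delta$.

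For the precision entries, let $g=g_{[q]}$ and $X_1^\circ=X_1-g^\top Z$. Put $v=\operatorname{Var}X_1^\circ\in[0.99,1]$ and $s=4-1/v-\rho^2\in[1.9,2]$. The quadratic form of $\Sigma^{-1}$ is

$$Z^\top\Gamma^{-1}Z+(X_1^\circ)^2/v+X_2^2+(Y-X_1^\circ/v-\rho X_2)^2/s.$$

The entry for two distinct $Z$-variables is at least $u^2/4-4\eta q\ge\delta$. Every other off-diagonal entry among the arms has magnitude at least $u/4\ge\delta$. Thus the model belongs to $\mathcal M(0)$.

**Reduction.** Let $T$ be a perfect square and $\theta=c_0/(u^2\sqrt T)$, for a small rational constant $c_0>0$. Arm 1 is optimal if $z\in S^*$, and arm 2 is optimal otherwise. Moreover,

$$\frac{c_0}{2\sqrt T}\le|\mu_1-\mu_2|\le\frac{c_0}{\sqrt T}.$$

Choose $T$ polynomial in $q$ and large enough that $\theta\le\eta^2$ and $(K/\delta)^bT^{1/2-\gamma}\le c_0\sqrt T/40$. By Markov's inequality, an algorithm with the asserted regret plays the optimal arm more than $T/2$ times with probability at least $9/10$.

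The only parameter that depends on $S^*$ is $\mu_1$. Replace it by $\rho$. The resulting interaction can be simulated in polynomial time, stopping the algorithm if it exceeds its time bound. By (S1), its divergence from the true interaction is at most $Cc_0^2$. For small $c_0$, the total variation distance, including the negligible error from finite-precision sampling, is at most $1/10$. The most played arm in the simulation therefore decides whether $z\in S^*$ with probability at least $4/5$.

**DAG models.** Factor the same Gaussian law into successive regressions, in the order $Z_{S^*},X_1,X_2,Y$, followed by the remaining variables. This gives a DAG model. An arm before $Y$ has effect $\mu_i(S)$, with $S$ its set of predecessors, and an arm after $Y$ has effect zero.

This model has the same $\Sigma$ and the same means as the one above, so it belongs to $\mathcal M(0)$. By (3), it also has the same reward laws. The reduction therefore applies to every reward-only algorithm that has the asserted regret on DAG models. ∎
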